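# Sharp stability rates for linearized near-field phase retrieval of multi-material objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linearized model of X-ray phase contrast imaging, a compactly supported image depends Lipschitz continuously on a single hologram. The stability constant is known to decay exponentially in the Fresnel number $\mathfrak f$ for general objects, and algebraically if attenuation and phase shift have a constant ratio. We treat multi-material objects, for which the ratio is known but varies in space within an interval. However short or long this interval is, the worst-case stability constant lies between $\exp(-C\mathfrak f^{2/3})$ and $\exp(-c\mathfrak f^{2/3})$ in every dimension $m\ge2$. In one dimension the sharp exponent is $1/2$.

## 1. Introduction

Propagation-based X-ray phase contrast imaging recovers the phase shift and the attenuation caused by a sample from the intensity of its near-field diffraction pattern. A single such hologram is one real function, while the unknown consists of two. Reconstructions therefore rely on prior knowledge, most often on the assumption that the two unknowns are proportional.

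Maretzke and Hohage [10] quantified the value of this assumption for weakly interacting samples. Under a support constraint alone, they proved Lipschitz stability with a constant $\gtrsim\mathfrak f^{1/4}e^{-\mathfrak f/8}$. For homogeneous objects, in which the ratio of attenuation to phase shift is constant, they obtained bounds of order $\mathfrak f^{-1}$ or $\mathfrak f^{-1/2}$. Later work treats finite detectors [9] and inhomogeneous objects measured at several distances [8].

Most samples contain several materials, and priors in which the ratio varies across the sample are used in practice [6]. This raises a question about the two results of [10]. *Is homogeneity useful because the ratio is known, or because it is constant?* A known variable ratio also leaves just one real unknown. However, the forward operator is then no longer a Fourier multiplier. To our knowledge, the only bound available for large $\mathfrak f$ is the exponential one for general objects.

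We show that the answer lies strictly between the two known cases. Excluding an arbitrarily small range of ratios improves the exponent from $\mathfrak f$ to $\mathfrak f^{2/3}$, with no regularity assumption. Conversely, arbitrarily small smooth variations of the ratio can cause an instability of exactly this order.

In units of the Fresnel length, the object has size $R\sim\mathfrak f^{1/2}$ and the rate is $\exp(-R^{4/3})$. This is Meshkov's decay rate [11] for solutions of $\Delta u=Vu$ with bounded complex $V$. Real potentials attain it in dimension at least three [3, 4], but not in the plane [7]. Our equation is nonlocal, so these results do not apply to it, and a real coefficient turns out to attain the rate already in the plane. We borrow two ideas from this field: the selection of a linear exponential weight, due to Wolff [12], and Meshkov's acceleration of decay by changing the transversal mode.

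Section 2 states the results, and §3 proves the stability estimate. Optimality is proven in §4 and §5. Section 6 treats one dimension and §7 discusses the findings.

## 2. Imaging problem and main results

### 2.1. Linearized model

We use the model of [10]. A sample with refractive index $1-\delta+i\beta$ produces an image $h=-\mu-i\phi$ on $\mathbb R^m$, where $\phi$ and $\mu$ are projections of $\delta$ and $\beta$. To first order in $h$, the hologram is $1+Th$ with
$$
Th=2\Re(\mathcal Dh),\qquad \mathcal Dh=\mathcal F^{-1}\big(e^{-i|\xi|^2/(2\mathfrak f)}\mathcal Fh\big).
$$
We write $\|\cdot\|$ for the $L^2$-norm and $L^2_\Omega$ for the functions vanishing outside a measurable set $\Omega$. The Fresnel propagator $\mathcal D$ is unitary, and
$$
\mathcal DTh=\mathcal D^2h+\bar h. \tag{2.1}
$$

### 2.2. Multi-material objects

Write $h=-ie^{-i\alpha}\varphi$ with real-valued $\alpha$ and $\varphi$, so that $\tan\alpha=\mu/\phi$. We call $\alpha$ the *material map*. It is constant for homogeneous objects. In general, bounds on $\beta/\delta$ for the constituent materials confine it to a closed interval $A$.

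**Inverse Problem 1** (Phase contrast imaging of weak multi-material objects). *Given $\Omega$ and a measurable map $\alpha:\Omega\to A$, recover a real-valued $\varphi\in L^2_\Omega$ from $1+T(-ie^{-i\alpha}\varphi)$, measured with an error in $L^2$.*

Let $C(\Omega,\mathfrak f,\alpha)$ be the infimum of $\|T(-ie^{-i\alpha}\varphi)\|$ over real $\varphi\in L^2_\Omega$ with $\|\varphi\|=1$. In terms of the double sector $\Sigma_A=\{-ie^{-i\alpha}s:\alpha\in A,\ s\in\mathbb R\}$, the worst case over all material maps is
$$
C_A(\Omega,\mathfrak f):=\inf_{\alpha:\Omega\to A}C(\Omega,\mathfrak f,\alpha)
=\inf\big\{\|Th\|: h\in L^2_\Omega,\ \|h\|=1,\ h\in\Sigma_A\text{ a.e.}\big\}.
$$
Throughout, $\theta$ denotes the length of $A$ and $\alpha_0$ its midpoint. The single-hologram problems of [10] are the endpoint cases $\theta=0$ and $\theta=\pi$.

### 2.3. Stability estimates

**Theorem 2.1** (Stability estimate). *Let $\theta<\pi$ and $\Omega\subset[-\frac12,\frac12]\times\mathbb R^{m-1}$. There is a constant $C$, depending only on $\theta$, such that*
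$$
C_A(\Omega,\mathfrak f)\ge\exp(-C\mathfrak f^{2/3})\qquad\text{for all }\mathfrak f\ge1.
$$

**Theorem 2.2** (Optimality). *Let $\theta>0$ and $m\ge2$, and let $\Omega$ contain a ball. There is $c>0$ such that, for every sufficiently large $\mathfrak f$, some smooth material map $\alpha:\Omega\to A$ satisfies*
$$
C(\Omega,\mathfrak f,\alpha)\le\exp(-c\,\mathfrak f^{2/3}).
$$

**Theorem 2.3** (One-dimensional images). *Let $0<\theta<\pi$ and $\Omega=[-\frac12,\frac12]$. There are $c,C>0$ such that, for all sufficiently large $\mathfrak f$,*
$$
\exp(-C\mathfrak f^{1/2})\le C_A(\Omega,\mathfrak f)\le\exp(-c\,\mathfrak f^{1/2}).
$$

In the proofs we dilate the coordinates by $\mathfrak f^{1/2}$. Thus $\mathcal D=e^{i\Delta/2}$ from now on, and the support domain is $\mathfrak f^{1/2}\Omega$.

## 3. Stability analysis of Inverse Problem 1

### 3.1. Principal approach

Use coordinates $(x,y)\in\mathbb R\times\mathbb R^{m-1}$. If $Th$ is very small, then $e^{ax}h$ has almost no $x$-frequencies much above $1/a$. A sector-valued function with this property must be spread over a length of order $a$. On the other hand, some exponential weight of this size concentrates $h$ on a length of order $\sqrt{R/a}$. The two statements conflict when $a\gg R^{1/3}$.

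Let $\hat w$ be the Fourier transform in $x$, let $\|\cdot\|_y$ be the $L^2$-norm in $y$, and put $\|w\|_{(p)}=\big\|\,\|w(\cdot,y)\|_{L^p(\mathbb R)}\big\|_y$. Then
$$
\|\hat w(\xi)\|_y\le\|w\|_{(1)},\qquad \|w\|_{(\infty)}^2\le\|w\|\,\|\partial_xw\|. \tag{3.1}
$$

Let $R=\mathfrak f^{1/2}\ge1$. Fix $h$ with values in $\Sigma_A$, supported in $|x|\le R$, with $\|h\|=1$. We may assume $\epsilon:=\|Th\|\le\frac12$.

We first regularize $h$. Choose $0\le\zeta(x)\le1$ equal to one on $[-R,R]$, supported in $[-2R,2R]$, with $|\zeta'|\le1$. Set $\tilde h=-\zeta\,\overline{\mathcal D^2h}$. From (2.1) and the identity $(x+2i\partial_x)\mathcal D^2h=\mathcal D^2(xh)$ we get
$$
\|\tilde h-h\|\le\epsilon,\qquad \tfrac12\le\|\tilde h\|\le1,\qquad\|\partial_x\tilde h\|\le3R. \tag{3.2}
$$

**Lemma 3.1.** *Let $a\ge1$, $w=e^{ax}\tilde h$ and $\Lambda=\exp(C_0(aR+a^4))$, where $C_0$ is a sufficiently large absolute constant. Then*
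$$
\|w\|_{(1)}\ge\Lambda^{-1},\qquad\|\operatorname{dist}(w,\Sigma_A)\|_{(\infty)}\le\epsilon^{1/4}\Lambda .
$$
*Moreover, with $\mathcal D_y=e^{i\Delta_y/2}$,*
$$
\hat w(\xi)=-e^{-2a\xi}e^{i(\xi^2-a^2)}\,\mathcal D_y^{-2}\,\overline{\hat w(-\xi)}+\rho(\xi)\qquad(\xi>0), \tag{3.3}
$$
*where $\|\rho(\cdot)\|_y$ has norm at most $\epsilon^{1/4}\Lambda$ in both $L^1(0,\infty)$ and $L^2(0,\infty)$.*

*Proof.* The first bound follows from $\|\tilde h\|^2\le\|\tilde h\|_{(1)}\|\tilde h\|_{(\infty)}$, (3.1) and (3.2). The function $\operatorname{dist}(w,\Sigma_A)$ is at most $e^{2aR}|\tilde h-h|$, and its $x$-derivative is bounded by $|\partial_xw|$. So (3.1) gives the second bound.

For (3.3), consider the entire $L^2_y$-valued function
$$
F(z)=\hat h(z)+e^{iz^2}\mathcal D_y^{-2}\,\overline{\hat h(-\bar z)} .
$$
On the real axis it is the Fourier transform of $\mathcal D^{-1}Th$, so it has norm $\epsilon$ there. Let $\Phi(z)=\exp(-e^{-z/(2a)})$. In the strip $0\le\Im z\le2a$, with $\xi=\Re z$, we have $|\Phi|\le\exp(-\frac12e^{-\xi/(2a)})$. Hence
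$$
|\Phi(z)e^{iz^2}|\le\sup_{s\ge0}\exp\big(4as-s^2/(16a^2)\big)=e^{64a^4}.
$$
So $\Phi F$ has $L^2$-norm at most $2e^{64a^4+2aR}$ on each horizontal line of the strip. By the three-lines theorem, its norm on $\Im z=a$ is at most $2\epsilon^{1/2}e^{32a^4+aR}$.

For $\xi\ge0$ we have $|\Phi|\ge1/e$. Also, $\hat h(\cdot+ia)$ is the Fourier transform of $e^{ax}h$, which differs from $w$ by at most $e^{2aR}\epsilon$ in norm. This proves (3.3) with $\|\rho\|\le\epsilon^{1/2}e^{C(aR+a^4)}$. Finally, $\|\xi\rho\|\le2\|\partial_xw\|$, and the $L^1$-norm of $\|\rho(\cdot)\|_y$ is at most $2\|\rho\|^{1/2}\|\xi\rho\|^{1/2}$. ∎

### 3.2. Sector-valued functions

Let $\Sigma=ie^{i\alpha_0}\Sigma_A$, which is centered on the real axis, and let $\kappa=\cos(\theta/2)>0$. We use a variant of the classical device of taking fractional powers of a holomorphic function with restricted range.

**Lemma 3.2.** *Let $F$ be holomorphic in a half-plane or strip, continuous on its closure, and zero at infinity. Suppose that its boundary values have distance less than $\kappa\lambda$ from $\Sigma$. Then the principal root $\sqrt{F^2+\lambda^2}$ is holomorphic, and its real part is at least $|\Re F|$.*

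*Proof.* Since $\operatorname{dist}(is,\Sigma)=\kappa|s|$, the boundary values avoid the rays $\{is:|s|\ge\lambda\}$. If the range of $F$ met one of these rays, the outermost point of the intersection would be a boundary value by the open mapping theorem. Thus $F^2+\lambda^2$ omits $(-\infty,0]$. The inequality holds because $(\Re\sqrt u)^2=(|u|+\Re u)/2$ does not decrease when a positive number is added to $u$. ∎

**Lemma 3.3.** *Let $w\in H^1(\mathbb R)$ have compact support, let $w_+$ be its positive-frequency part, and put $d=\sup\operatorname{dist}(w,\Sigma_A)$. For every interval $I$ of length $L$,*
$$
\|w\|_{L^1}\le C_\theta\Big(\|w\|_{L^1(\mathbb R\setminus I)}+Ld+L\|w_+\|_{L^\infty}+L^{1/2}\|w_+\|\Big).
$$

*Proof.* Multiplying $w$ by $ie^{i\alpha_0}$, we may replace $\Sigma_A$ by $\Sigma$. Let $\kappa\lambda>d+\|w_+\|_{L^\infty}$. Lemma 3.2 applies to $w_-=w-w_+$ in the lower half-plane.

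The function $\Psi=\sqrt{w_-^2+\lambda^2}-\lambda$ satisfies $|\Psi|\le|w_-|^2/\lambda$. It therefore belongs to the Hardy space of exponent one, and $\int_{\mathbb R}\Psi=0$. On the real axis we have both
$$
\Re\Psi\ge|\Re w_-|-\lambda\ge\kappa|w|-3\lambda
$$
and
$$
\Re\Psi\ge-\min\{\lambda,|w_-|^2/\lambda\}\ge-2|w|-2|w_+|^2/\lambda .
$$
Integrating the first bound over $I$ and the second over its complement gives
$$
\kappa\|w\|_{L^1(I)}\le3\lambda L+2\|w\|_{L^1(\mathbb R\setminus I)}+2\|w_+\|^2/\lambda .
$$
Now let $\lambda$ decrease to $(d+\|w_+\|_{L^\infty})/\kappa+L^{-1/2}\|w_+\|$. ∎

### 3.3. Global stability result

*Proof of Theorem 2.1.* We select the weight by a one-dimensional argument in the spirit of [12]. Let $M(s)=\|e^{sx}\tilde h\|_{(1)}$. Then $\log M$ is $2R$-Lipschitz. For a constant $K\ge1$, set
$$
a_0=KR^{1/3},\qquad n=\lceil\sqrt{Ra_0}\,\rceil,\qquad t=a_0/n .
$$
The second differences of $\log M$ with step $t$ at the points $a_0+jt$, $1\le j\le n$, telescope to a sum of at most $4Rt$. One of them is at most $4Rt/n\le4$. Hence some $a\in[a_0,2a_0]$ satisfies $M(a+t)M(a-t)\le e^4M(a)^2$.

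Choose $x_0$ with $e^{-tx_0}M(a+t)=e^{tx_0}M(a-t)$. Writing $w=e^{ax}\tilde h$ and $M=M(a)$, we obtain
$$
\|e^{t|x-x_0|}w\|_{(1)}\le2e^2M .
$$
By (3.1) and (3.3),
$$
\|w_+\|_{(\infty)}\le M/a+\epsilon^{1/4}\Lambda,\qquad\|w_+\|\le M/\sqrt a+\epsilon^{1/4}\Lambda .
$$
Apply Lemma 3.3 for almost every $y$, with $I$ centered at $x_0$ and $L=2\ell/t$, and take the $L^2$-norm in $y$. This gives
$$
M\le C_\theta\big(2e^{2-\ell}+L/a+\sqrt{L/a}\,\big)M+C_\theta(2L+\sqrt L)\,\epsilon^{1/4}\Lambda .
$$
Here $L/a\le4\ell K^{-3/2}$. Choose first $\ell$ and then $K$, depending only on $\theta$, so that $L\le a$ and the first term is at most $M/2$. Then $\Lambda^{-1}\le M\le6C_\theta\,a\,\epsilon^{1/4}\Lambda$. Since $aR+a^4\le C R^{4/3}$, we conclude that $\epsilon\ge\exp(-CR^{4/3})$. ∎

## 4. Periodic profiles of zero contrast

### 4.1. Principal approach

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathcal P_N$ be the complex trigonometric polynomials of degree at most $N$ in $y\in\mathbb T$. For $\tau>0$ define
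$$
Ge^{iny}=e^{-i\tau n^2}e^{iny}.
$$
Formally, the image $-ie^{-ax}H(\sqrt{2\tau}\,y)$ has zero contrast if $e^{i\omega}GH$ is real, where $\omega=a^2/2$. For superexponential decay, the rate $a$ must grow with $x$, so that $\omega$ runs around $\mathbb T$ many times. We therefore need a closed loop of nearly real profiles $H$.

**Proposition 4.1.** *For every $\eta>0$ there are $\tau>0$, integers $N>d\ge1$, and real-analytic maps $\mathbb T\ni\omega\mapsto P_\omega\in\mathcal P_d$, $g_\omega\in\mathcal P_{N-d}$ such that, for all $\omega,\omega'$:*

1. *$P_\omega$ is real-valued and nonzero, and $\|g_\omega-1\|_{L^\infty}\le\eta$;*
2. *$e^{i\omega}G(P_\omega g_\omega)$ is real-valued;*
3. *$G(P_\omega\mathcal P_{N-d})+G^{-1}(P_{\omega'}\mathcal P_{N-d})=\mathcal P_N$.*

We will take $P_\omega$ to be an approximate eigenfunction of $G$. The difficulty is that the correction must vanish at the zeros of $P_\omega$, whose number grows as the approximation improves. The next lemmas address this.

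### 4.2. Nondegeneracy estimates

**Lemma 4.2.** *Let $\tau/\pi$ be irrational, and let $P,P'$ be real trigonometric polynomials of exact degree $d\ge1$. If $N\ge2d(d+1)$, then*
$$
P\mathcal P_{N-d}+G^{-2}(P'\mathcal P_{N-d})=\mathcal P_N .
$$

*Proof.* Suppose that a nonzero functional $e^{iny}\mapsto c_n$ annihilates both summands. The first condition is a linear recurrence. It gives $c_n=\sum_{z\in Z}\pi_z(n)z^n$, with $Z\subset\mathbb C\setminus\{0\}$, nonzero polynomials $\pi_z$, and order $\sum(1+\deg\pi_z)\le2d$. With $q=e^{4i\tau}$, the second condition reads
$$
\sum_{|l|\le d}\widehat{P'}(l)\,e^{2i\tau l^2}q^{ln}c_{n+l}=0\qquad(|n|\le N-d).
$$
The left side is an exponential polynomial in $n$ of order at most $2d(2d+1)$. It has more consecutive zeros than that, so it vanishes identically.

Since $q$ is not a root of unity, some $z\in Z$ satisfies $zq^j\notin Z$ for all $j\ge1$. The base $zq^d$ then occurs exactly once, with a nonzero coefficient. This is a contradiction. ∎

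Call $S\subset\mathbb Z^r$ *balanced* if no lattice point has exactly one of its $2r$ nearest neighbors in $S$. A similar property of supports is used in discrete unique continuation [5].

**Lemma 4.3.** *A nonempty balanced set cannot be covered by finitely many sets $\{n:\sum_l\lambda_ln_l=\mathrm{const}\}$, if for each of them the real numbers $\lambda_1,\dots,\lambda_r$ span a $\mathbb Q$-vector space of dimension greater than $r/2$.*

*Proof.* Identify such a span with $\mathbb Q^s$. The convex hull of the $2r$ points $\pm\lambda_l$ in $\mathbb R^s$ has at least $2s>r$ vertices, so some vertex occurs only once in this list. Expose it by a rational functional. This yields an integer linear form $\ell$ on $\mathbb Z^r$ which is constant on the given set, and whose maximum over the vectors $\pm e_l$ is attained only once.

Suppose that some nonempty balanced set is covered by finitely many level sets of such forms. Choose $S$ and the cover with the fewest level sets. Let $\ell$ be one of the forms and $e$ its maximizer.

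If $n\in S$, then $n+e$ has a second neighbor $n+e-e'\in S$, at which $\ell$ exceeds $\ell(n)$. So there are $n^\nu\in S$ with $\ell(n^\nu)\to\infty$. Along a subsequence, the sets $S-n^\nu$ converge pointwise to a balanced set containing $0$. We may also assume that each translated level is either constant or tends to $\pm\infty$. The limit set is then covered by fewer level sets, a contradiction. ∎

Fix real numbers $\gamma_{ij}=\gamma_{ji}$, $1\le i<j\le6$, such that the fifteen numbers $q_{ij}=e^{4i\gamma_{ij}}$ are algebraically independent over $\mathbb Q$. Put $c_j(s)=3-\operatorname{dist}(s-j,6\mathbb Z)$. For each $s$, at most one of $c_1(s),\dots,c_6(s)$ vanishes.

**Lemma 4.4.** *There is $\eta_0>0$ with the following property. Let $\tau>0$ and $k\in\mathbb Z^6$ satisfy $\operatorname{dist}(\tau k_ik_j-\gamma_{ij},2\pi\mathbb Z)\le\eta_0$ for $i\ne j$. Let $p=\sum_jc_j(s)\cos(k_jy)$ with $s\in\mathbb R$. Then*
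$$
\|pu\|^2+\|pG^2u\|^2\ge\eta_0\|u\|^2\qquad\text{for all }u\in L^2(\mathbb T).
$$

*Proof.* Put $p'=G^{-2}pG^2$. A computation on Fourier modes gives, for $l\in\mathbb Z$,
$$
(G^{-2}e^{ily}G^2u)(y)=e^{2i\tau l^2+ily}\,u(y+4\tau l). \tag{4.1}
$$
Suppose that the assertion fails for $\eta_0=1/\nu$, for every $\nu\in\mathbb N$, with data $\tau,k,s,u$ depending on $\nu$. We may take $u$ to be a trigonometric polynomial. Set $y_n=y+4\tau\,n\cdot k$ for $n\in\mathbb Z^6$. By averaging over $y$, we find $y$ with $u(y)\neq0$ and
$$
\sum_ne^{-|n|}\big(|u|^2+\nu|pu|^2+\nu|p'u|^2\big)(y_n)\le C|u(y)|^2,
$$
where $C$ is absolute. Normalize $|u(y)|=1$. Pass to a subsequence along which
$$
|u(y_n)|\to u_n,\qquad c_j(s)\to c_j,\qquad e^{ik_jy}\to z_j,\qquad e^{4i\tau k_j^2}\to q_{jj}.
$$
After relabeling, the nonzero coefficients are $c_1,\dots,c_r$ with $r\in\{5,6\}$. Let $S=\{n\in\mathbb Z^r:u_n\neq0\}$, which contains $0$.

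By (4.1), $p'u(y_n)$ is a sum of terms of moduli $\frac12c_j(s)|u(y_{n\pm e_j})|$. This sum tends to zero, so $S$ is balanced. Since $pu(y_n)\to0$ as well,
$$
\sum_{j=1}^rc_j\big(z_j(n)+z_j(n)^{-1}\big)=0\quad\text{for }n\in S,\qquad z_j(n):=z_j\prod_{l=1}^r q_{jl}^{\,n_l}. \tag{4.2}
$$

Take a real-valued non-Archimedean valuation $v$ on the field generated by the $c_j$, $z_j$ and $q_{jl}$ such that the numbers $v(q_{jl})$, $j<l$, are linearly independent over $\mathbb Q$. It exists because a monomial valuation on the purely transcendental field $\mathbb Q(q_{jl}:j<l)$ extends to every finitely generated extension.

In the vanishing sum (4.2), two of the $2r$ terms have the same valuation. Thus each $n\in S$ solves one of finitely many equations $\sum_l\lambda_ln_l=\mathrm{const}$, where
$$
\lambda_l=v(q_{jl})\qquad\text{or}\qquad\lambda_l=v(q_{il})\pm v(q_{jl})\quad(i\ne j).
$$
In either case at least $r-2>r/2$ of the $\lambda_l$ are linearly independent over $\mathbb Q$. This contradicts Lemma 4.3. ∎

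### 4.3. Construction of the profiles

*Proof of Proposition 4.1.* Write $\|f\|_{\ell^1}$ for the sum of the moduli of the Fourier coefficients of $f$. Let $K$ be a large multiple of $6$. Constants $C$ in this proof are independent of $K$ and $\omega$.

*Step 1: approximate eigenfunctions.* Put $k_j=(10K)^{2^j}$ for $1\le j\le K$. The products $k_ik_j$, $i\le j$, are distinct powers of $10K$. By prescribing finitely many digits of $\tau/2\pi$ in base $10K$, we find $\tau>0$ with $\tau/\pi$ irrational such that, modulo $2\pi$ and up to errors of at most $1/K$,
$$
\tau k_j^2\equiv2\pi j/K,\qquad \tau k_ik_j\equiv\gamma_{ij}\quad(i\not\equiv j\bmod6).
$$
Here the indices of $\gamma$ are read modulo $6$. Reading those of $k$ modulo $K$, define
$$
p_\omega(y)=\sum_{j\in\mathbb Z}\big(3-|K\omega/2\pi-j|\big)_+\cos(k_jy).
$$
For $K\ge1/\eta_0$, Lemma 4.4 applies to every $p=p_\omega$.

Let $Jf=e^{-2i\omega}G^{-2}\bar f$. This antilinear involution is isometric in both norms, and $e^{i\omega}Gf$ is real exactly when $Jf=f$. By construction, $\|p-Jp\|_{\ell^1}\le C/K$.

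*Step 2: exact correction.* The operator
$$
Q=p^2+Jp^2J=p^2+G^{-2}p^2G^2
$$
commutes with $J$, and $\eta_0\le Q\le C_1$ on $L^2$ for an absolute constant $C_1$. We transfer its invertibility to $\ell^1$ by the usual argument for band matrices [2]. The function $(I-Q/C_1)^le^{iny}$ has at most $(4l+1)^6$ Fourier modes, so its $\ell^1$-norm is at most $(4l+1)^3(1-\eta_0/C_1)^l$. The Neumann series gives $\|Q^{-1}\|_{\ell^1\to\ell^1}\le C$.

Approximate $p_\omega$ by a trigonometric polynomial in $\omega$, and add $K^{-1}\cos(dy)$ with $d>\max k_j$. We obtain a real $P=P_\omega$ of exact degree $d$ with $\|P-p\|_{\ell^1}\le2/K$. For large $K$, the bounds on $Q^{-1}$ and $p-Jp$ persist with $P$ in place of $p$. Make this replacement and put
$$
\sigma=Q^{-1}(P-JP),\qquad g^0=1-P\sigma .
$$
Then $\|g^0-1\|_{\ell^1}\le C/K$. Since $J\sigma=-\sigma$,
$$
(1-J)(Pg^0)=(P-JP)-Q\sigma=0. \tag{4.3}
$$
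Fix $K$ so large that $\|g^0-1\|_{\ell^1}\le\eta/2$.

*Step 3: truncation.* By Lemma 4.2, for all $\omega,s\in\mathbb T$ the equation
$$
1=P_\omega u+G^{-2}\big(P_\omega(\cdot+s)\,v\big)
$$
has polynomial solutions of a fixed degree. The solution of least $L^2$-norm is real-analytic in $(\omega,s)$, and hence bounded. Taking $s=4\tau n$ and using (4.1), we get
$$
e^{iny}=P\,e^{iny}u+G^{-2}\big(P\,e^{iny-2i\tau n^2}v(\cdot-s)\big).
$$
Consequently, every trigonometric polynomial $\rho$ can be written as $Pu_1+J(Pu_2)$ with trigonometric polynomials satisfying $\|u_i\|_{\ell^1}\le C_K\|\rho\|_{\ell^1}$. The constant $C_K$ does not depend on the degree of $\rho$.

Let $g^1$ be a Fourier truncation of $g^0$, at a degree independent of $\omega$, and decompose $\rho=(1-J)(Pg^1)$ in this way. Applying $1-J$ gives $2\rho=(1-J)\big(P(u_1-u_2)\big)$. Thus $g=g^1-\frac12(u_1-u_2)$ satisfies property 2.

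By (4.3), $\rho$ tends to zero uniformly in $\omega$ as the truncation degree grows. This gives property 1. All operations are real-analytic in $\omega$. Finally, choose $N\ge2d(d+1)$ so large that $g\in\mathcal P_{N-d}$. Lemma 4.2 gives property 3. ∎

## 5. Optimality

We now wind the profiles around a solid torus and multiply them by a Gaussian in its cross-section.

### 5.1. Preparations

Fix the data of Proposition 4.1, with $\eta$ small compared with $\theta$ and $1$. In this section, constants $C$ depend only on these data and on $m$. For small $\varepsilon>0$ and large $R$, put
$$
a=(\varepsilon R)^{1/3},\qquad b=a/R,\qquad R_0=R/\varepsilon,\qquad B=[-R,R]^{m-1}.
$$
We require that $a^{-2}\le\varepsilon$ and that $M:=R_0\sqrt{2\tau}$ is an integer. In particular, $b\le\varepsilon^2$.

On $L^2(\mathbb R^{m-1})$ let $D=-i\nabla$, $E_t=e^{it\Delta/2}$ and $X_t=E_{-t}\,x\,E_t=x+tD$. The Gaussian $\psi=e^{-b|x|^2/2}$ evolves as
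$$
\psi_t:=E_t\psi=(1+ibt)^{-(m-1)/2}\exp\Big(-\frac{b|x|^2}{2(1+ibt)}\Big). \tag{5.1}
$$

Let $\mathfrak B$ consist of the operators $\mathcal C$ for which
$$
\mathcal C^{p,q}=e^{i(p\cdot x+q\cdot D)}\,\mathcal C\,e^{-i(p\cdot x+q\cdot D)}
$$
extends to a bounded holomorphic function on $|\Im p_j|,|\Im q_j|<4a$. With $\|\mathcal C\|_{\mathfrak B}=\sup\|\mathcal C^{p,q}\|$, this is a Banach algebra. We use the same notation for matrices over $\mathfrak B$. For a holomorphic function $c$, let $\|c\|_\infty$ be its supremum on the tube $|\Im z_j|<10a$.

**Lemma 5.1.** *Let $|t|,|t'|\le1$, $x_0\in B$ and $\|\mathcal C\|_{\mathfrak B}\le1$. Let $c,\tilde c$ be bounded and holomorphic on the tube. Then*
$$
\|c(X_t)\|_{\mathfrak B}\le\|c\|_\infty,\qquad\|[c(X_{-1}),\tilde c(X_1)]\|_{\mathfrak B}\le Ca^{-2}\|c\|_\infty\|\tilde c\|_\infty, \tag{5.2}
$$
$$
\big|(E_t\mathcal C\psi)(x_0)\big|+a^{-1}\big|\big(E_t\mathcal C(X_{t'}-x_0)_j\psi\big)(x_0)\big|\le C|\psi_t(x_0)|, \tag{5.3}
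$$
$$
\|E_t\mathcal C\psi\|_{H^1(\mathbb R^{m-1}\setminus B)}\le Cae^{-aR/2}\|\psi\|. \tag{5.4}
$$

*Proof.* We have $c(X_t)^{p,q}=c(X_t+q-tp)$, which gives the first bound.

The pair $(X_{-1}/a,X_1/a)$ is unitarily equivalent to $(x,\hbar D)$ with $\hbar=2a^{-2}$. By Cauchy's estimates, each derivative of $x\mapsto c(ax+q\pm p)$ is bounded by a constant times $\|c\|_\infty$, and likewise for $\tilde c$. Semiclassical operators whose scalar symbols have bounded derivatives have commutators of norm $O(\hbar)$ [13, Theorems 4.18 and 4.23]. This proves (5.2).

Put $\|f\|_*=\sum_{|\nu|\le m}a^{-|\nu|}\|\partial^\nu f\|$. For $s\in[-3a,3a]^{m-1}$, analytic continuation gives $e^{s\cdot X_t}\mathcal C=\mathcal C^{-is,-its}e^{s\cdot X_t}$ on the domain of $e^{s\cdot X_t}$. Iterated commutators of $\mathcal C^{p,q}$ with $\nabla$ are derivatives in $q$, which Cauchy's estimates control. Hence
$$
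\|e^{s\cdot x}E_t\mathcal Cu\|_*\le C\|e^{s\cdot x}E_tu\|_*\qquad(u\in L^2). \tag{5.5}
$$
For $u=\psi$ and $s=\pm ae_j$, the right side is at most $Ce^{aR/2}\|\psi\|$ by (5.1). This proves (5.4).

For (5.3), let $u=\psi$ or $u=a^{-1}(X_{t'}-x_0)_j\psi$. Write $|\cdot|_1$ for the $\ell^1$-norm on $\mathbb R^{m-1}$. Since $x_0\in B$, we have $|\psi_t(x)|\le e^{a|x-x_0|_1}|\psi_t(x_0)|$. Also $E_tX_{t'}=(x+(t'-t)D)E_t$. Differentiating (5.1) therefore gives
$$
|\partial^\nu E_tu(x)|\le Ca^{|\nu|}e^{2a|x-x_0|_1}|\psi_t(x_0)|\qquad(|\nu|\le m).
$$
Let $f=E_tu\big/\prod_j2\cosh\big(3a(x-x_0)_j\big)$. Then
$$
E_tu=\sum_{s\in\{\pm3a\}^{m-1}}e^{-s\cdot(x-x_0)}f,\qquad\|f\|_*\le Ca^{-(m-1)/2}|\psi_t(x_0)| .
$$
Apply (5.5) to each summand with the weight $e^{s\cdot(x-x_0)}$, and evaluate at $x_0$ using Sobolev's inequality $\|F\|_{L^\infty}\le Ca^{(m-1)/2}\|F\|_*$. ∎

### 5.2. Reduction to the cross-section

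Let $\chi$ be the convolution of $s\mapsto\max\{-3R,\min\{s,3R\}\}$ with the centered Gaussian density of variance $a^2$. It is entire, with $|\chi|\le CR$ and $|\chi'|\le C$ for $|\Im z|<10a$. Since $a^3\le R$,
$$
|\chi(s)-s|\le ae^{-R^2/(2a^2)}\le ae^{-aR/2}\qquad(-2R\le s\le2R). \tag{5.6}
$$

Identify $\mathbb R^m=\mathbb C\times\mathbb R^{m-2}$. For $w\in L^2(\mathbb R^{m-1};\mathcal P_N)$ supported in $2B$, define
$$
(\iota w)(re^{i\vartheta},x_2,\dots,x_{m-1})=r^{-1/2}\,w(r-R_0,x_2,\dots,x_{m-1};M\vartheta).
$$
This is an isometry. It transforms $-\frac12\Delta$ into $-\frac12\Delta_x-\tau\partial_y^2+V^0(x_1)$, where $V^0(x_1)$ multiplies $e^{iny}$ by
$$
\Big(\tau n^2-\frac1{8R_0^2}\Big)\Big(1+\frac{x_1}{R_0}\Big)^{-2}-\tau n^2 .
$$
Put $V(x)=V^0(\chi(x_1))$, so that $\|V\|_\infty\le C\varepsilon$ for small $\varepsilon$. On $L^2(\mathbb R^{m-1};\mathcal P_N)$ define
$$
U_t=\exp\big(-it(-\tfrac12\Delta_x-\tau\partial_y^2+V)\big),\qquad W_t=U_{-t}G^tE_t,
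$$
where $G^t=e^{it\tau\partial_y^2}$. Then $U_t\bar f=\overline{U_{-t}f}$ and $\partial_tW_t=iW_tV(X_t)$. The Dyson series and (5.2) give
$$
\|W_t-I\|_{\mathfrak B}+\|W_t^{-1}-I\|_{\mathfrak B}\le C\varepsilon\qquad(|t|\le1). \tag{5.7}
$$

We let the profile parameter compensate the phase of $\psi_{-1}$ by setting
$$
\omega(z)=-\alpha_0+\frac{b^2}{2(1+b^2)}\sum_j\chi(z_j)^2,\qquad P(z)=P_{\omega(z)}.
$$
Since $b^2R=\varepsilon/a$, we have on the tube
$$
|\nabla\omega|\le C\varepsilon/a,\qquad|\Im\omega|\le C\varepsilon. \tag{5.8}
$$
In particular, for small $\varepsilon$, any fixed real-analytic function of $\omega$ is bounded and holomorphic there.

**Proposition 5.2.** *For sufficiently small $\varepsilon$, there is a smooth $g\in L^2(\mathbb R^{m-1};\mathcal P_{N-d})$ such that $U_1(Pg)=\Re(\mathcal C\psi)$ with $\|\mathcal C\|_{\mathfrak B}\le C$, and*
$$
\big|e^{i\alpha_0}g(x;y)-|\psi_1(x)|\big|\le(\eta+C\varepsilon)\,|\psi_1(x)|\qquad(x\in B,\ y\in\mathbb T). \tag{5.9}
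$$

*Proof.* On pairs of $\mathcal P_{N-d}$-valued functions, define
$$
\mathcal L(v_-,v_+)=\mathcal L_-v_--\mathcal L_+v_+,\qquad \mathcal L_\pm=U_{\mp1}PE_{\pm1}=W_{\pm1}G^{\mp1}P(X_{\pm1}).
$$

*Step 1: a right inverse.* By property 3 of Proposition 4.1, the matrix $(GP_{\omega_-},-G^{-1}P_{\omega_+})$ is surjective for all $(\omega_-,\omega_+)\in\mathbb T^2$. Its Moore–Penrose right inverse is real-analytic, so its Fourier coefficients $\Gamma_{jk}$ decay exponentially. By (5.2) and (5.8), for small $\varepsilon$ the series
$$
\mathcal R_0=\sum_{j,k}\Gamma_{jk}\,e^{ij\omega(X_{-1})}e^{ik\omega(X_1)}
$$
converges in $\mathfrak B$, with norm at most $C$.

In the product $\mathcal L\mathcal R_0$, replace $W_{\pm1}$ by $I$ and move $P(X_1)$ past $e^{ij\omega(X_{-1})}$. The result is the identity. By (5.7) and (5.2), the error has norm at most $C(\varepsilon+a^{-2})\le C\varepsilon$. So $\mathcal R=\mathcal R_0(\mathcal L\mathcal R_0)^{-1}$ satisfies $\mathcal L\mathcal R=I$ and $\|\mathcal R\|_{\mathfrak B}\le C$.

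*Step 2: an approximate null vector.* Let $\gamma_-(x)=e^{i\omega(x)}g_{\omega(x)}$ and $\gamma_+(x)=\overline{\gamma_-(x)}$, extended holomorphically from real $x$. Property 2 says that
$$
F:=GP\gamma_-=G^{-1}P\gamma_+ .
$$
For $v^0_\pm=\gamma_\pm(X_{\pm1})\psi$ we thus have
$$
\mathcal Lv^0=W_{-1}F(X_{-1})\psi-W_1F(X_1)\psi .
$$
Fix $x_0\in B$. By (5.8), $F(z)=F(x_0)+\sum_jF_j(z)(z-x_0)_j$ with holomorphic $F_j$ and $\|F_j\|_\infty\le C\varepsilon/a$. The constant terms cancel, so
$$
\mathcal Lv^0=\sum_\pm\mp\Big((W_{\pm1}-I)F(X_{\pm1})\psi+\sum_jF_j(X_{\pm1})(X_{\pm1}-x_0)_j\psi\Big).
$$
Now (5.3) and (5.7) yield
$$
|(E_{\pm1}\mathcal R\mathcal Lv^0)(x_0)|\le C\varepsilon|\psi_1(x_0)|. \tag{5.10}
$$

*Step 3: correction.* Put $v=v^0-\mathcal R\mathcal Lv^0$ and $g=\frac12\big(E_{-1}v_-+\overline{E_1v_+}\big)$. Since $\mathcal Lv=0$,
$$
U_1(Pg)=\tfrac12\big(\mathcal L_-v_-+\overline{\mathcal L_+v_+}\big)=\Re(\mathcal L_-v_-),
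$$
which has the required form. The function $g$ is smooth because operators in $\mathfrak B$ preserve all Sobolev spaces.

The contribution of $v^0$ to $g$ is $\gamma_-\psi_{-1}$. By (5.1) and (5.6), on $B$ this equals $e^{-i\alpha_0}|\psi_1|\,(g_{\omega(x)}+O(\varepsilon))$. Together with (5.10) and property 1, this proves (5.9). ∎

### 5.3. Construction of an unstable mode

*Proof of Theorem 2.2.* Fix $\varepsilon$ so small that (5.9) forces $g\ne0$ and $|\arg(e^{i\alpha_0}g)|<\theta/2$ on $B\times\mathbb T$. Set
$$
h=-i\,\iota(1_BPg).
$$
Since $P$ is real, $h=-ie^{-i\alpha}\varphi$ with real $\varphi$ and $\alpha=\alpha_0-\arg(e^{i\alpha_0}g)$ on the solid torus. This map extends to a smooth map $\mathbb R^m\to A$. Moreover, $\|h\|\ge\|\psi\|/C$ by (5.9) and $\min_\omega\|P_\omega\|>0$.

The function $u=U_1(Pg)=\Re(\mathcal C\psi)$ is real. From $U_t=G^tE_tW_t^{-1}$, $U_t\bar f=\overline{U_{-t}f}$ and (5.4), we get
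$$
\|U_tu\|_{H^1(\mathbb R^{m-1}\setminus B)}\le Cae^{-aR/2}\|\psi\|\qquad(|t|\le1). \tag{5.11}
$$
Let $\zeta$ be a smooth cutoff equal to one on $B$ and supported in $2B$, with derivatives bounded independently of $R$. Put $\Psi_t=\iota(\zeta U_tu)$. Then
$$
(i\partial_t+\tfrac12\Delta)\Psi_t=\iota\Big(\big(\tfrac12[\Delta_x,\zeta]+\zeta(V-V^0)\big)U_tu\Big).
$$
By (5.6) and (5.11), the right side has norm at most $Cae^{-aR/2}\|\psi\|$. The same bound holds for $\|\mathcal D\Psi_{-1}-\Psi_0\|$ by Duhamel's formula, and for $\|h+i\Psi_{-1}\|$ by (5.11). As $\Psi_0$ is real,
$$
\|Th\|\le Cae^{-aR/2}\|h\|,\qquad aR=\varepsilon^{1/3}R^{4/3}.
$$

For small $\varepsilon$, the support of $h$ lies in a ball of radius $2R_0$. Take $M=\lfloor c_\Omega\mathfrak f^{1/2}\rfloor$, with $c_\Omega>0$ so small that a translate of this ball fits into $\mathfrak f^{1/2}\Omega$. Then $R=\varepsilon M/\sqrt{2\tau}$ is comparable to $\mathfrak f^{1/2}$, and $a^{-2}\le\varepsilon$ holds for large $\mathfrak f$. The theorem follows. ∎

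## 6. One-dimensional images

Without a transversal variable, certain decay rates $a$ cannot occur at all. A weight independent of $R$ then suffices.

*Proof of Theorem 2.3. Lower bound.* Use the setting of Lemma 3.1 with a large constant $a$ satisfying $e^{i(2\alpha_0-a^2)}=-1$. Put $v=ie^{i\alpha_0}w$, and let $M$ be the supremum of the averages of $|v|$ over intervals of length $a$. Then (3.3) becomes
$$
\hat v(\xi)=-e^{-2a\xi+i\xi^2}\,\overline{\hat v(-\xi)}+ie^{i\alpha_0}\rho(\xi)\qquad(\xi>0).
$$
Define $F$ by $\hat F(\xi)=\hat v(\xi)$ for $\xi<0$ and $\hat F(\xi)=-e^{-2a\xi}\,\overline{\hat v(-\xi)}$ for $\xi>0$. It extends holomorphically to $-2a<\Im z<0$, is continuous on the closure, and vanishes at infinity. It is purely imaginary on $\Im z=-a$, and $F(x-2ia)=-\overline{F(x)}$.

The multiplier $1_{\xi>0}\,e^{-2a\xi}(1-e^{i\xi^2})$ has $L^1$-norm $O(a^{-3})$, and its second derivative has $L^1$-norm $O(a^{-1})$. Its kernel is therefore bounded by $Ca^{-3}(1+|x|/a)^{-2}$. Hence
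$$
\|v-F\|_{L^\infty(\mathbb R)}\le Ca^{-2}M+\epsilon^{1/4}\Lambda,
$$
and Lemma 3.2 applies with $\lambda=C_\theta(a^{-2}M+\epsilon^{1/4}\Lambda)$.

The bounded positive harmonic function $\Re\sqrt{F^2+\lambda^2}$ is at most $\lambda$ on the middle line and at least $\kappa|v|-2\lambda$ on the real axis. The harmonic measure at $x_0-ia$ has density at least $c/a$ on $[x_0-a,x_0+a]$. It follows that $M\le C_\theta\lambda$.

Fixing $a$ large in terms of $\theta$, we obtain $M\le C_\theta\epsilon^{1/4}\Lambda$. Since $\Lambda^{-1}\le\|v\|_{L^1}\le(4R+a)M$ and now $\Lambda\le e^{CR}$, this gives $\epsilon\ge e^{-CR}$.

*Upper bound.* Choose $\alpha_1$ in the interior of $A$ with $\alpha_1/\pi$ irrational, and $k>0$ with $k^2/2+\alpha_1\in\pi\mathbb Z$. For small $a>0$, put
$$
p=\cos kx,\qquad s=\operatorname{sech}ax,\qquad g^0=-ie^{-i\alpha_1}s,\qquad Jf=-\overline{\mathcal D^2f}.
$$
By (2.1), $Tf=0$ exactly when $Jf=f$. Shift the contour in
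$$
(\mathcal D^2s-s)(x)=\tfrac12\int e^{iaxu}\big(e^{-ia^2u^2}-1\big)\operatorname{sech}(\pi u/2)\,du
$$
to $\Im u=2\operatorname{sign}x$. Both the residue and the shifted integral are $O(a^2)s(x)$. Since $\mathcal D^2(e^{\pm ikx}s)=e^{-ik^2\pm ikx}(\mathcal D^2s)(x\mp2k)$, the residual $\rho=(1-J)(pg^0)$ satisfies $|\rho|\le Cas$.

The operator $Q=p^2+Jp^2J$ acts by
$$
Qf(x)=\big(\cos^2kx+\tfrac12\big)f(x)+\tfrac14\sum_\pm e^{4ik^2\pm2ikx}f(x\pm4k).
$$
The moduli of the coefficients of $I-Q/2$ at $x$ sum to $1-\frac12\cos^2kx$. Since $4k^2\notin\pi\mathbb Z$, the functions $\cos kx$ and $\cos k(x+4k)$ have no common zero. Hence $(I-Q/2)^2$ has norm less than one on $L^\infty$. The same holds on $sL^\infty\subset L^2$, uniformly for small $a$.

The Neumann series thus defines $\sigma=Q^{-1}\rho$ with $|\sigma|\le Cas$ and $J\sigma=-\sigma$. As in (4.3), $h=p(g^0-p\sigma)$ satisfies $Th=0$. It equals $pg^0(1+O(a))$, so it takes values in $\Sigma_A$ for a fixed small $a$. Its restriction to $|x|\le\mathfrak f^{1/2}/2$ has norm bounded below and contrast $O(e^{-a\mathfrak f^{1/2}/2})$. ∎

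## 7. Discussion and conclusions

Together with [10], these results determine the type of decay of the worst-case stability constant for a ball $\Omega$ and every interval $A\subset[0,\pi/2]$ of physical materials, as well as for all larger intervals:

| Length of $A$ | $m=1$ | $m\ge2$ |
|---|---|---|
| $\theta=0$ [10] | at worst algebraic | at worst algebraic |
| $0<\theta<\pi$ | $\exp(-\Theta(\mathfrak f^{1/2}))$ | $\exp(-\Theta(\mathfrak f^{2/3}))$ |
| $\theta=\pi$ [10] | $\exp(-\Theta(\mathfrak f))$ | $\exp(-\Theta(\mathfrak f))$ |

In the last row, the upper bound follows by truncating the null function $i\mathcal D^{-1}e^{-|x|^2/2}$.

Knowing the composition of a sample therefore improves the exponent, but it does not give the algebraic stability of a homogeneous sample. A positivity constraint does not change this, because the unstable $\varphi$ is the difference of two nonnegative functions with the same material map.

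The map in Theorem 2.2 depends on $\mathfrak f$, but fixing the map does not improve the exponent. Given any $s(\mathfrak f)=o(\mathfrak f^{2/3})$, apply the theorem to a sequence of disjoint balls in $\Omega$. This produces a single measurable $\alpha$ with $C(\Omega,\mathfrak f_j,\alpha)\le e^{-s(\mathfrak f_j)}$ along a sequence $\mathfrak f_j\to\infty$.

Our two bounds match up to the constant in the exponent. There is no logarithmic loss of the kind that appears in the Bourgain–Kenig estimate [1] for Schrödinger equations. We have not determined the constant, however. The one in Theorem 2.2 comes from a compactness argument, so that theorem makes no numerical prediction at experimental Fresnel numbers. It also remains open which conditions on the derivatives of $\alpha$ characterize algebraic stability.
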